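\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the detection boundary\\ for a dense subhypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing an Erd\H{o}s--R\'enyi uniform hypergraph against the same model with a denser subhypergraph planted in it. Yuan and Shang located the sharp detection boundary by a truncated second moment argument with a long case analysis. We give a proof of their lower bound that uses no truncation event and treats all regimes of the edge probabilities at once. The likelihood ratio is split according to the overlap with the planted set, and each piece is bounded by one fractional moment of explicit order. One of their two regularity conditions turns out to be unnecessary. The argument also covers unknown edge probabilities, where it corrects an exponent in the preprint of Yuan and Shang for edges of size at least three.
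\end{abstract}

\section{Introduction}

Let $A=(A_I)$ be the adjacency tensor of an $m$-uniform hypergraph on the vertex set $[N]=\{1,\dots,N\}$. Here $I$ ranges over the $m$-element subsets of $[N]$, and $A_I=1$ when $I$ is an edge. Under $\PP_0$ the $A_I$ are independent $\mathrm{Bern}(p_0)$ variables. Under $\PP_S$, where $S\subset[N]$, they are again independent, but the rate is raised to $p_1>p_0$ for those $I$ contained in $S$. The problem is to test
\begin{equation}\label{hyp}
H_0:\ A\sim\PP_0\qquad\text{vs.}\qquad H_1:\ A\sim\PP_S\ \text{ for some $S$ with }|S|=n .
\end{equation}
Throughout, $m\ge2$ is fixed, $n<N$ both tend to infinity, and $p_0,p_1$ may depend on $N$. A test $T=T(A)\in\{0,1\}$ has risk
\[
\gamma_N(T)=\PP_0(T=1)+\max_{|S|=n}\PP_S(T=0).
\]
It is \emph{asymptotically powerful} if $\gamma_N(T)\to0$, and \emph{all tests are asymptotically powerless} if $\inf_T\gamma_N(T)\to1$. The boundary between these two situations was found by Arias-Castro and Verzelen \cite{AV} for $m=2$ and by Yuan and Shang \cite{YS} for every $m$. To describe it, write $k^{(m)}=\binom km$ and $H_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, and put
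\[
\ell=\log\frac Nn,\qquad \mu=\frac{n^2}{N},\qquad
\chi=\frac{(p_1-p_0)^2}{p_0(1-p_0)},\qquad H=H_{p_0}(p_1),\qquad
\rho=\frac{n^{(m)}H}{n\ell}.
\]
Table \ref{tab} shows the result. Its first row, Theorem \ref{lower} below, is the main theorem and the difficult part.

\begin{table}[h]
\centering
\begin{tabular}{|lll|}\hline
Region & Conclusion & Powerful test\\ \hline
$\chi\mu^m\to0$ and $\limsup\rho<1$ & undetectable & none\\
$\chi\mu^m\to\infty$ & detectable & total degree\\
$\liminf\rho>1$ & detectable & scan\\ \hline
\end{tabular}
\caption{\it The boundary for known $p_0<p_1<1$, under the conditions of Section \ref{known}.}\label{tab}
\end{table}

The proofs of the first row in \cite{AV,YS} follow Butucea and Ingster \cite{BI}. They restrict the likelihood ratio to an event that limits the number of edges in every large subset of $S$, and then estimate its first two moments. This requires two critical subset sizes, an implicitly defined threshold for each larger size, and separate arguments for $p_1/p_0$ tending to one, to a larger constant, or to infinity.

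Our proof needs none of these. We bound the risk by a sum with one term for each overlap size $k$, in which a moment order $t_k\in(0,1]$ may be chosen freely (Lemma \ref{master}). A comparison of two second derivatives bounds all these moments in terms of $H$ (Lemma \ref{moment}). The choice
\[
t_k=\frac{\beta+\log(n/k)}{\log(N/n)}\wedge1,
\]
with $\beta$ a large constant, then bounds the large overlaps by a geometric series. These two lemmas and that computation are the whole proof of the main theorem. The rest of the paper applies the same lemmas to the scan test, to planted cliques and to unknown edge probabilities.

The ingredients have earlier sources. Raising a union bound to a fractional power is due to Gallager \cite{G}, and versions indexed by the overlap are used to bound decoding errors in \cite{AS,JB}. Passing to the size-biased law and conditioning on the planted part is the method of Lyons, Pemantle and Peres \cite{LPP}. Comparing divergences under a bounded likelihood ratio is standard; see \cite{SV}. Our contribution is to combine these into a testing lower bound, with the above choice of $t_k$. The later sharp lower bounds that we know for this type of problem still use truncation events, both for inhomogeneous graphs and hypergraphs \cite{BCHV,YS2} and for Gaussian arrays \cite{GM,ZW}. For limits on low-degree polynomial tests, see \cite{DMW}.

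Our theorems are numbered like their counterparts in \cite{YS}. All comparisons refer to the arXiv version of January 2021; we have not checked them against the journal version.

\section{Detection of a planted clique}

When $p_1=1$, the set $S$ is a clique. The clique number test rejects $H_0$ if $A$ contains a clique on $n$ vertices.

\begin{Theorem}\label{clique}
Let $p_1=1$ and $\limsup p_0<1$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item If $n^{m-1}\le(1-\epsilon)\,m!\log_{1/p_0}N$, all tests are asymptotically powerless.
\item If $n^{m-1}\ge(1+\epsilon)\,m!\log_{1/p_0}N$, the clique number test is asymptotically powerful.
\end{enumerate}
\end{Theorem}

Here the plain second moment suffices, as it does in \cite{YS}. It is the case $t_k\equiv1$ of our bound.

\section{Detection of a dense subhypergraph with known edge probabilities}\label{known}

Let $0<p_0<p_1<1$. The only regularity condition we need is
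\begin{equation}\label{sparse}
\log\Big(1\vee\frac1{n^{m-1}p_0}\Big)=o(\ell).
\end{equation}

\begin{Theorem}[Main theorem]\label{lower}
Assume \eqref{sparse}. If $\chi\mu^m\to0$ and $\limsup\rho<1$, that is, if
\[
\frac{p_1-p_0}{\sqrt{p_0(1-p_0)}}\Big(\frac{n^2}N\Big)^{m/2}\to0
\qquad\text{and}\qquad
\limsup\frac{(n-1)\cdots(n-m+1)H_{p_0}(p_1)}{m!\log(N/n)}<1,
\]
then all tests are asymptotically powerless.
\end{Theorem}

Both conditions are sharp. Put $W_S=\sum_{I\subset S}A_I$. The total degree test rejects for large $W=W_{[N]}$, and the scan test rejects for large $W_n=\max_{|S|=n}W_S$.

\begin{Theorem}\label{upper}
With suitable thresholds, the following hold.
\begin{enumerate}[label=(\Roman*)]
\item If $N^mp_0\to\infty$ and $\chi\mu^m\to\infty$, the total degree test is asymptotically powerful.
\item If \eqref{sparse} holds, $n=o(N)$ and $\liminf\rho>1$, the scan test is asymptotically powerful.
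\end{enumerate}
\end{Theorem}

Yuan and Shang also assume $\log N=o(n^{m-1})$, and $n^mp_1\to\infty$ for the scan test. We use neither assumption. The other differences make explicit some conventions that are stated in \cite{AV} and used tacitly in \cite{YS}.

First, \cite{YS} omits the factor $1-p_0$ from $\chi$. This changes nothing when $p_0$ is bounded away from one, and otherwise the factor is needed. Indeed, take $n=\lfloor N/\log N\rfloor$, $p_0=1-2n^{1-m}$ and $p_1=1-n^{1-m}$. Then $\rho\to0$ and $(p_1-p_0)^2\mu^m/p_0\to0$, yet $\chi\mu^m\to\infty$, so the total degree test is powerful.

Second, part (II) is printed in \cite{YS} with $\limsup$, which gives power only along a subsequence, and without the condition $n=o(N)$, which its proof uses. Some restriction on $n$ is necessary. For $n=N-1$, $p_0=1/2$ and $\rho=2$, the divergence $n^{(m)}H$ of $\PP_S$ from $\PP_0$ stays bounded, so no test is powerful. If $n\asymp N$ and $N-n\to\infty$, the other hypotheses of (II) imply those of (I), because $\chi\mu^m\gtrsim n^{(m)}H\ge n\ell\to\infty$.

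\section{Detection of a dense subhypergraph with unknown edge probabilities}

When the rates are unknown, the alternative can be matched by a null model with the same expected number of edges. Let $\PP_S'$ have rate $p_1$ inside $S$ and rate $p_0'$ elsewhere, where $0<p_0'<p_1<1$. Set
\[
d=p_1-p_0',\qquad \alpha=\frac{n^{(m)}}{N^{(m)}},\qquad p_0=p_0'+\alpha d,\qquad
\rho'=\frac{n^{(m)}H_{p_0'}(p_1)}{n\ell}.
\]
As in \cite{AV,YS}, consider
\begin{equation}\label{hyp2}
H_0:\ A\sim\PP_0\qquad\text{vs.}\qquad H_1':\ A\sim\PP'_S\ \text{ for some $S$ with }|S|=n,
\end{equation}
under the condition
\begin{equation}\label{sparse2}
\log\Big(1\vee\frac1{n^{m-1}p_0'}\Big)=o(\ell).
\end{equation}
A lower bound for \eqref{hyp2} applies to every pair of composite hypotheses containing these two.

\begin{Theorem}\label{lower2}
Assume \eqref{sparse2} and $\limsup p_0<1$. All tests for \eqref{hyp2} are asymptotically powerless if
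\[
\frac{d}{\sqrt{p_0'}}\,\mu^{(2m-1)/4}\to0\qquad\text{and}\qquad\limsup\rho'<1 .
\]
\end{Theorem}

For the converse, let $\hat p=W/N^{(m)}$, let $c_N$ be the average of $|I\cap J|$ over pairs $I\ne J$, and put
\[
Q=\sum_{I\ne J}\big(|I\cap J|-c_N\big)A_IA_J .
\]
This is a variant of the degree variance statistic of \cite{AV} and the loose $2$-path statistic of \cite{YS}. We use the convention $0\log(0/x)=0$ for $x\ge0$.

\begin{Theorem}\label{upper2}
Assume \eqref{sparse2} and $n=o(N)$. Each test below is asymptotically powerful for \eqref{hyp2}, and its type I error tends to zero uniformly over all null rates in $(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item If $\liminf\rho'>1$, reject when $n^{(m)}H_{\hat p}(W_n/n^{(m)})\ge n(\ell+\sqrt\ell)$.
\item If $d\mu^{(2m-1)/4}/\sqrt{p_0'}\to\infty$, reject when $Q>\omega\hat pN^{m-1/2}$, where $\omega\to\infty$ slowly enough.
\end{enumerate}
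\end{Theorem}

Theorem 4.1 of \cite{YS} has the exponent $(m+1)/4$ in place of $(2m-1)/4$. When $m=2$ or $n=O(\sqrt N)$, its condition implies ours, so that statement follows from Theorem \ref{lower2}. For $m\ge3$ and larger $n$ it can fail. Take $p_0'=1/2$, $n=\lfloor N/\log N\rfloor$ and $d^2=N^{3/4-m}$. Then $\rho'\to0$ and $d^2\mu^{(m+1)/2}\to0$, but Theorem \ref{upper2}(II) gives a powerful test.

We do not analyze the two $2$-path tests of \cite{YS} themselves, but Theorem \ref{upper2} covers the region $d^2\mu^{(m+1)/2}/p_0'\to\infty$ assigned to them. For $n\gtrsim\sqrt N$, part (II) applies. For $n=O(\sqrt N)$, part (I) applies, because $\rho'\to\infty$ there. Indeed, along a subsequence with $\rho'$ bounded, Lemma \ref{moment} would give $d^2/p_0'\le N^{o(1)}n^{1-m}$, and hence $d^2\mu^{(m+1)/2}/p_0'\le n^2N^{-3/2+o(1)}\to0$.

\section{Proofs}

Let $r=p_1/p_0$ and $\theta=1+\log r$. The likelihood ratio of one edge variable takes the values $\lambda(1)=r$ and $\lambda(0)=(1-p_1)/(1-p_0)<1$. Define
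\[
L_U=\prod_{I\subset U}\lambda(A_I),\qquad \phi(t)=\E_0\,\lambda(A_I)^{1+t}.
\]
Then $L_S=d\PP_S/d\PP_0$, $\phi(1)=1+\chi$, and $\E_SL_U^t=\phi(t)^{|U|^{(m)}}$ for $U\subset S$.

Fix $S$ with $|S|=n$. Let $R$ be a uniformly random $n$-subset of $[N]$, and let $K=|R\cap S|$. For $U\subset S$ with $|U|=k$, put $\pi_k=\PP(R\cap S=U)$. Thus
\[
\PP(K=k)=\binom nk\pi_k,\qquad \pi_k\le\PP(R\supset U)\le e^{-k\ell}.
\]

\begin{Lemma}\label{master}
For any $t_0,\dots,t_n\in(0,1]$,
\[
\Big(1-\inf_T\gamma_N(T)\Big)^2\le\sum_{k=0}^na_k(t_k)-1,
\qquad\text{where}\quad a_k(t)=2^{1-t}\binom nk\pi_k^{\,t}\,\phi(t)^{k^{(m)}} .
\]
\end{Lemma}

\begin{proof}
Let $L=\binom Nn^{-1}\sum_{|R|=n}L_R$. Since a maximum is at least an average, every test satisfies $1-\gamma_N(T)\le\E_0[(1-L)(1-T)]\le\E_0(1-L)_+$. Also
\[
(1-L)_+^2\le(L-1)^2\wedge1=L(L\wedge2)-2L+1 .
\]
We have $\E_0L=1$, and $\E_0[L(L\wedge2)]=\E_S(L\wedge2)$ by symmetry in $S$. By Cauchy--Schwarz, the left side of the lemma is therefore at most $\E_S(L\wedge2)-1$.

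Write $L=\sum_{U\subset S}Y_U$, where $Y_U$ collects the terms with $R\cap S=U$. For such $R$, any $I\subset R$ that is not contained in $U$ is not contained in $S$, so $\lambda(A_I)$ has mean one under $\PP_S$. Hence
\begin{equation}\label{condmean}
\E_S[\,Y_U\mid A_I,\ I\subset U\,]=\pi_{|U|}L_U .
\end{equation}
On $[0,\infty)$, the function $x\wedge2$ is subadditive, concave, and at most $2^{1-t}x^t$ for each $t\in(0,1]$. These three facts give, in turn,
\[
\E_S(L\wedge2)\le\sum_{U\subset S}\E_S(Y_U\wedge2)
\le\sum_{U\subset S}\E_S\big[(\pi_{|U|}L_U)\wedge2\big]\le\sum_{k=0}^na_k(t_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{clique}]
In (I) we have $n=O(\log N)$ and $\phi(1)=1/p_0$. Since $k^{(m)}\le kn^{m-1}/m!$, we get $a_k(1)\le\mu^kp_0^{-k^{(m)}}\le(n^2N^{-\epsilon})^k$, and Lemma \ref{master} applies. In (II) there is no type II error, and the type I error is at most $N^np_0^{n^{(m)}}\le N^{-n(\epsilon-o(1))}$.
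\end{proof}

One more lemma is needed for the main theorem.

\begin{Lemma}\label{moment}
Let $0<p_0<p_1<1$.
\begin{enumerate}[label=(\alph*)]
\item For $t>-1$ we have $\phi(t)\le1+t(1+t)r^tH$. In particular, $\chi\le2rH$, and $\log\phi(t)\le te^{t\theta}H$ for $t\ge0$.
\item If \eqref{sparse} holds, $\ell\to\infty$ and $\rho=O(1)$, then $\theta=o(\ell)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The functions $f(x)=x^{1+t}-1-(1+t)(x-1)$ and $h(x)=x\log x-x+1$ vanish at $x=1$, as do their first derivatives. Since $tx^t$ is nondecreasing in $x$,
\[
f''(x)=t(1+t)x^t\,h''(x)\le t(1+t)r^t\,h''(x),\qquad 0<x\le r .
\]
So $f\le t(1+t)r^th$ on $(0,r]$. As $\E_0f(\lambda(A_I))=\phi(t)-1$ and $\E_0h(\lambda(A_I))=H$, part (a) follows.

Next, $h\ge0$, and the tangent at $x=e$ gives $h(x)\ge x-2$. Thus $H\ge p_0h(r)\ge p_0(r-2)$, so $r\le2+O\big(\ell/(n^{m-1}p_0)\big)$. Taking logarithms proves (b).
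\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\epsilon>0$ with $\limsup\rho<1-\epsilon$, and fix $\beta\ge2$. We apply Lemma \ref{master}. For $k\le e^\beta\mu$ take $t_k=1$. These terms add up to
\[
\E\big[(1+\chi)^{K^{(m)}};\,K\le e^\beta\mu\big]\le\exp\big(e^{m\beta}\chi\mu^m\big)\to1 .
\]
If $\ell$ is bounded, then $e^\beta\mu=ne^{\beta-\ell}\ge n$ for large $\beta$, and no terms remain. Passing to subsequences, we may therefore assume $\ell\to\infty$. By Lemma \ref{moment}(b), for large $N$ we have $\theta/\ell\le1/2$ and $\rho e^{\beta\theta/\ell}\le1-\epsilon$.

For $e^\beta\mu<k\le n$, put $y=\log(n/k)$ and $t=t_k=(\beta+y)/\ell$, which lies in $(0,1)$. Then
\[
\binom nk\pi_k^{\,t}\le e^{k(1+y)}e^{-k(\beta+y)}=e^{k(1-\beta)} .
\]
Moreover $k^{(m)}H\le(k/n)^2n^{(m)}H=k\rho\ell e^{-y}$. Hence Lemma \ref{moment}(a) gives
\[
k^{(m)}\log\phi(t)\le k\rho(\beta+y)e^{(\beta+y)\theta/\ell-y}
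\le k(1-\epsilon)(\beta+y)e^{-y/2}\le k(1-\epsilon)\beta,
\]
where the last step uses $\beta+y\le\beta(1+y/2)$. Together,
\begin{equation}\label{large}
a_k(t_k)\le2e^{k(1-\epsilon\beta)}\qquad\text{for }e^\beta\mu<k\le n .
\end{equation}
So $\limsup\,(1-\inf_T\gamma_N(T))^2\le2\sum_{k\ge1}e^{k(1-\epsilon\beta)}$. Now let $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(I) The two means of $W$ differ by $\Delta=n^{(m)}(p_1-p_0)$, and both variances are at most $(1-p_0)(N^{(m)}p_0+\Delta)$. Let $z=\Delta/\sqrt{N^{(m)}p_0(1-p_0)}$, so that $z^2\asymp\chi\mu^m\to\infty$. Each variance divided by $\Delta^2$ is at most $z^{-2}+z^{-1}(N^{(m)}p_0)^{-1/2}\to0$. Place the threshold midway between the means and use Chebyshev's inequality.

(II) Under $\PP_S$, the statistic $W_n$ is stochastically increasing in $p_1$. We may thus lower $p_1$ until $\rho$ is a constant greater than one, and then $\theta=o(\ell)$. Fix $\eta\in(0,1)$ with $(1-\eta)\rho>1$, and let $t=\eta/(2\theta)$. Since $(1-t)r^{-t}\ge1-t\theta$, Lemma \ref{moment}(a) gives $\log\phi(-t)\le-t(1-\eta/2)H$. Markov's inequality for $L_S^{-t}$ yields
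\begin{equation}\label{lln}
\PP_S\big(\log L_S\le(1-\eta)\rho n\ell\big)\le\exp\Big(-\frac{\eta^2\rho n\ell}{4\theta}\Big)\to0 .
\end{equation}
Reject when $\max_{|R|=n}\log L_R>(1-\eta)\rho n\ell$. This maximum is an increasing function of $W_n$, so this is a scan test. Since $\E_0L_R=1$, its type I error is at most $e^{n(\ell+1)-(1-\eta)\rho n\ell}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower2}]
Since $p_0'<p_0<p_1$, condition \eqref{sparse} holds and $\rho\le\rho'$. Put $\delta=d^2/(p_0(1-p_0))$, so that $\chi=(1-\alpha)^2\delta$ and $\delta\mu^{m-1/2}\to0$. The likelihood ratios are now
\[
\frac{d\PP'_R}{d\PP_0}=\prod_I\Big(1+\frac{d\,(\mathbf 1_{I\subset R}-\alpha)(A_I-p_0)}{p_0(1-p_0)}\Big).
\]
Let $R\cap S=U$ and $|U|=k$. The factors with $I\subset U$ multiply to $L_U$. Under $\PP_S'$, the factor indexed by $I$ has mean $1+\delta b_I$, where $b_I=(\mathbf 1_{I\subset R}-\alpha)(\mathbf 1_{I\subset S}-\alpha)$. Since $\sum_Ib_I=k^{(m)}-\alpha n^{(m)}$, the conditional mean in \eqref{condmean} is now at most $\pi_kL_Uv_k$, where
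\[
\log v_k=\delta\big(k^{(m)}-\alpha n^{(m)}\big)-\chi k^{(m)}\le\alpha\delta k^{(m)} .
\]
Thus Lemma \ref{master} holds for \eqref{hyp2} with $a_k(t)v_k^t$ in place of $a_k(t)$. Choose $\epsilon$, $\beta$ and $t_k$ as in the proof of Theorem \ref{lower}.

For the terms $k>e^\beta\mu$ we may again assume $\ell\to\infty$. Then $\alpha\le e^{-2\ell}$ and $\delta\sim\chi\le2rH$, so $\log v_k\le O(k\ell e^{\theta-2\ell})\le k$ for large $N$. The proof of \eqref{large} did not use $\chi\mu^m\to0$. These terms therefore add up to at most $2\sum_{k\ge1}e^{k(2-\epsilon\beta)}$, which vanishes as $\beta\to\infty$.

Since $\E K^{(m)}=\alpha n^{(m)}$, the other terms add up to at most
\[
\Sigma=\E\big[\exp\{\delta(K^{(m)}-\E K^{(m)})\};\,K\le e^\beta\mu\big].
\]
Let $s=e^{m\beta}\delta\mu^{m-1/2}$, which tends to zero. If $\mu\le1$, then $\Sigma\le e^s\to1$. Suppose $\mu>1$, and let $Z=(K-\mu)/\sqrt\mu$. We have $\E K=\mu$ and $\E\binom Kj\le\mu^j/j!$ for all $j$. It follows that $\Var K\le\mu$ and that $\E e^{uK}\le\exp\{\mu(e^u-1)\}$ for $u\ge0$. Taking $u=\mu^{-1/2}$ gives $\E e^Z\le e$. Now average the inequality $k^{(m)}-j^{(m)}\le k^{m-1}(k-j)_+$ over $j$ distributed as $K$. This gives
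\[
k^{(m)}-\E K^{(m)}\le k^{m-1}\big((k-\mu)_++\sqrt\mu\big).
\]
By Jensen's inequality, $\Sigma\le\E e^{s(1+Z_+)}\le(e+e^2)^s\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper2} (I)]
We use Hoeffding's inequality \cite[Theorem 1 and Section 6]{Ho}. If $X$ counts the ones among $M$ draws without replacement from a $0$--$1$ population with mean $p$, then $\PP(X\ge qM)\le e^{-MH_p(q)}$ for $p\le q\le1$. Under any null rate and given $W$, this applies to each $W_R$ with $p=\hat p$. Since $W_n/n^{(m)}\ge\hat p$ always, a union bound shows that the type I error is at most $e^{n(1-\sqrt\ell)}$.

For the type II error, choose $q\in(p_0',p_1]$ so that $n^{(m)}H_{p_0'}(q)/(n\ell)$ is a constant greater than one. In the rest of this proof, $\lambda,L_S,r,\theta,\chi,\rho$ refer to the pair $(p_0',q)$. Lemma \ref{moment}(b) gives $\alpha r\le e^{\theta-2\ell}\to0$. Apply $u\log(u/w)\ge u\log x+u-wx$ to the two terms of $H_{\hat p}$, with $x=\lambda(1)$ and $x=\lambda(0)$ respectively. Since $W_n\ge W_S$, we obtain
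\[
n^{(m)}H_{\hat p}(W_n/n^{(m)})\ge\log L_S-\alpha\sum_I\big(\lambda(A_I)-1\big).
\]
The right side is increasing in each $A_I$ with $I\subset S$, because $\log x-\alpha x$ increases on $(0,r]$. So it suffices to bound it from below when $p_1=q$. The subtracted term then has mean $\alpha n^{(m)}\chi\le2\alpha r\rho n\ell=o(n\ell)$, and variance at most $\alpha^2(N^{(m)}+rn^{(m)})\chi=o(n\ell)$. The conclusion follows from \eqref{lln}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper2} (II)]
Let $g_{IJ}=|I\cap J|-c_N$ for $I\ne J$, let $g_{II}=0$, and put $G_I=\sum_{J\subset S}g_{IJ}$. Every row of $g$ sums to zero, and $c_N\le m^2/N$. Counting the sets $J$ that meet $I$ gives
\[
\sum_Jg_{IJ}^2\lesssim N^{m-1},\qquad
\sum_{J\subset S}g_{IJ}^2\lesssim n^{m-1},\qquad
G_I=|I\cap S|\Big[\binom{n-1}{m-1}-\mathbf 1_{I\subset S}\Big]+O\Big(\frac{n^m}N\Big).
\]
In particular, $G_I\asymp n^{m-1}$ for $I\subset S$, and $\sum_IG_I^2\lesssim N^{m-1}n^{2m-1}$.

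Under a null rate $p$, we have $Q=\sum g_{IJ}(A_I-p)(A_J-p)$, so $\E Q^2\lesssim p^2N^{2m-1}$. Rejection requires either $Q>\sqrt\omega\,pN^{m-1/2}$ or $0<\hat p<p/\sqrt\omega$. The second event is empty unless $N^{(m)}p>\sqrt\omega$. By Chebyshev's inequality, the type I error is $O(\omega^{-1/2})$ uniformly in $p$.

Under $\PP_S'$, write $A_I=p_0'+d\mathbf 1_{I\subset S}+\xi_I$, where $\xi_I$ is centered and $\Var\xi_I\le p_0'+d\mathbf 1_{I\subset S}$. Then
\[
Q=D+2d\sum_IG_I\xi_I+\sum_{I,J}g_{IJ}\xi_I\xi_J,\qquad D=d^2\sum_{I\subset S}G_I\asymp d^2n^{2m-1}.
\]
Put $B=p_0'N^{m-1/2}$. Then $B\to\infty$ by \eqref{sparse2}, and $D/B\to\infty$ by hypothesis. Hence
\begin{align*}
\Var Q&\lesssim d^2p_0'N^{m-1}n^{2m-1}+d^3n^{3m-2}+(p_0')^2N^{2m-1}+dp_0'n^mN^{m-1}+d^2n^{2m-1}\\
&\lesssim BD+D^{3/2}+B^2+BD^{1/2}+D=o(D^2).
\end{align*}
So $Q/D\to1$ in probability, while $\hat pN^{m-1/2}$ has mean $B+O(D^{1/2})=o(D)$. By Markov's inequality, the type II error tends to zero whenever $\omega=o\big((D/B)\wedge D^{1/2}\big)$.
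\end{proof}

\end{document}
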